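# How sparse can a sparse residual tree be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse residual tree fits a few basis functions, in each cell of a recursive partition, to the residual left by the ancestors of that cell. We determine exactly how few are needed when the partition is self-similar and every cell uses a rescaled copy of the same space. A least squares tree of $L_2$-order $k$ with $m$ functions per node exists if and only if $m\geqslant\mu(k)$, where $\mu(k)$ is the largest multiplicity of an eigenvalue of the dilation acting on polynomials of degree less than $k$. For dyadic cubes $\mu(k)=\binom{k+d-2}{d-1}$, whereas fitting on the leaves alone requires $\binom{k+d-1}{d}$ functions. On an interval, one function per node suffices for any prescribed order. The lower bound holds for every choice of coefficients. The same number of Gaussians gives every order below $k$ in the maximum norm, if a linear sampling rule replaces least squares.

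## 1. Introduction

The sparse residual tree (SRT) of Xu and Luo [1] splits a domain recursively and adds a small least squares correction at each node. Its efficiency rests on using few basis functions per node. The error estimates in [1] contain the final residual at the data sites as an additive term, so they do not show what this economy costs in accuracy.

For a fit on the leaves alone the cost is classical. By the Strang–Fix principle [2], order $k$ requires the local space to contain all polynomials of degree less than $k$. A leaf of a residual tree, however, also carries the functions of its ancestors. Their coefficients were fixed greedily and are never revised, so it is not clear that they help. This suggests three questions:

- Can a residual tree have a higher order than any fit on the leaves with as many functions per cell?
- What is the least number of functions per node for a given order?
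- Can Gaussians attain that number?

We answer them for *stationary* trees, in which the partition is self-similar, all cells use the same space up to scaling, and least squares is taken in $L_2$. The least number is an eigenvalue multiplicity $\mu(k)$. For dyadic cubes it counts only the monomials of degree exactly $k-1$, so inheriting the residual saves one space dimension. For bisection in the plane it is $\lceil k/2\rceil$ instead of $k(k+1)/2$. For an interval, and for a certain planar tile, it is $1$ for all $k$.

Residual correction across scales is well established in scattered data approximation [3, 4]. Sharon, Cohen and Wendland [5] ask whether it can improve the convergence of a single-level scheme. Improvements are known for moving least squares on grids [6] and for Gaussian convolution [7]. Those schemes use overlapping supports, while ours are disjoint on each level. Hierarchical polynomial bases [8] reach high order with one function per node, but the function depends on the node.

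The closest work concerns the orthorecursive expansions of Lukashenko [9], of which a stationary least squares tree is an example. Politov [10] and Kudryavtsev [11] proved convergence for dilates and translates of one function, and Kudryavtsev [12] estimated the rate under mild assumptions on the generator. We know of no earlier determination of the number of generators needed for a given order, nor of a single generator supported on the cell that gives a prescribed high order.

Several tools are borrowed. From control theory we take pole placement [13], the rescaling used for high-gain observers [14], and a factorization of Youla type [15]. The lower bound is modelled on the Hautus rank test [16]. Series indexed by a tree appear in Terekhin's work on affine systems [17]. The main difficulty is specific to least squares, where the same functions must both measure the residual and correct it. It is resolved in Proposition 4.1.

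Section 2 fixes notation, and Section 3 derives a formula for the coefficients of a tree. Section 4 constructs the basis functions. The upper and lower bounds are proved in Section 5. Section 6 contains examples, and Section 7 discusses what remains open.

## 2. Notation and Preliminaries

Let $b\geqslant2$ be an integer, $\rho=b^{-1/d}$ and $h_l=\rho^l$. Let $M$ be $\rho$ times an orthogonal $d\times d$ matrix, and let $\tau_i(x)=Mx+t_i$ for $1\leqslant i\leqslant b$. The domain $\Omega\subset\mathbb R^d$ is a compact set of positive measure with $\Omega=\bigcup_i\tau_i\Omega$. By comparing volumes, the pieces overlap in null sets. A node of level $l$ is a word $w=i_1\cdots i_l$, with $|w|=l$. Its cell is $\tau_w\Omega$, where $\tau_w=\tau_{i_1}\circ\cdots\circ\tau_{i_l}$. The root is the empty word $\emptyset$.

Fix $k\in\mathbb N$. Let $\Pi$ be the space of polynomials of degree less than $k$, let $n=\dim\Pi$, and let $\pi$ be a column listing a basis of $\Pi$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $M$, the map $q\mapsto q\circ M$ on $\Pi$ is diagonalizable over $\mathbb C$, with eigenvalues $\lambda_1^{\alpha_1}\cdots\lambda_d^{\alpha_d}$. We put

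$$\mu(k)=\max_{\lambda\in\mathbb C}\ \#\{\alpha\in\mathbb N_0^d:\ |\alpha|<k,\ \lambda_1^{\alpha_1}\cdots\lambda_d^{\alpha_d}=\lambda\}.$$

Let $H$ be the real space $L_2(\Omega)$, with norm $\|\cdot\|$. For columns of functions we write $\langle F,F'\rangle=\int_\Omega FF'^{\mathrm T}$. Put $S_if=f\circ\tau_i$, and let $W_i$ be the adjoint of $b^{-1/2}S_i$. Then $W_i$ copies a function isometrically into the $i$th child. The ranges of the $W_i$ are orthogonal and sum to $H$. We set $W_w=W_{i_1}\cdots W_{i_l}$ and, for a subspace $V\subset H$,

$$V_l=\bigoplus_{|w|=l}W_wV.$$

In particular, $\Pi_l$ consists of the piecewise polynomials of level $l$. Let $Q_l$ be the orthogonal projection onto $\Pi_l$, with $Q_{-1}=0$. The cells of level $l$ lie in balls of radius $Ch_l$ with bounded overlap, so the Bramble–Hilbert lemma gives

$$\|f-Q_lf\|\leqslant Ch_l^k\|f\|_{W_2^k(\mathbb R^d)}.\tag{1}$$

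A *series* is a family $\xi=(\xi_w)$ of matrices of one size, indexed by the nodes. A single matrix is regarded as a series supported at the root. Using the Frobenius norm, define

$$(\xi y)_w=\sum_{uv=w}\xi_uy_v,\qquad|\xi|_l=\Big(\sum_{|w|=l}|\xi_w|^2\Big)^{1/2},\qquad\|\xi\|_\omega=\sum_l\omega^l|\xi|_l\quad(\omega\geqslant1).$$

The product is associative, and a square series with $\xi_\emptyset=I$ has a two-sided formal inverse. Since $|\xi y|_l\leqslant\sum_j|\xi|_j|y|_{l-j}$, the norms $\|\cdot\|_\omega$ are submultiplicative. We call $\xi$ *summable* if $\|\xi\|_1<\infty$. Summable series act on columns of functions by

$$\xi*F=\sum_w\xi_wW_wF,\qquad\|\xi*F\|\leqslant\|\xi\|_1\|F\|,\qquad(\xi y)*F=\xi*(y*F).$$

For a square series $y$ supported on level one, put

$$\operatorname{spr}(y)=\lim_l|y^l|_l^{1/l}=\inf_l|y^l|_l^{1/l}.$$

This is upper semicontinuous in $y$, and $|(I-y)^{-1}|_l=O(\vartheta^l)$ for every $\vartheta>\operatorname{spr}(y)$.

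We shall use the following case of the pole placement theorem [13]. *If $U$ is a real $n\times n$ matrix, $\Lambda$ is a real $n\times m$ matrix, and the columns of $\Lambda,U\Lambda,U^2\Lambda,\dots$ span $\mathbb R^n$, then $U-\Lambda K$ is nilpotent for some real $K$.* By the rational canonical form, such a $\Lambda$ exists whenever all eigenvalues of $U$ have geometric multiplicity at most $m$.

## 3. Stationary residual tree

### 3.1. The tree and its order

Let $\phi=(\phi_1,\dots,\phi_m)^{\mathrm T}$ be a basis of $V\subset H$, and let $P_l$ be the orthogonal projection onto $V_l$. The *stationary SRT* generated by $\phi$ is the recursion

$$r_0=f,\qquad r_{l+1}=r_l-P_lr_l.$$

Thus each cell solves a least squares problem with $m$ unknowns and passes the residual to its children. The tree has *order* $s$ if $\|r_L\|=O(h_L^s)$ for every $f\in C^\infty(\mathbb R^d)$.

### 3.2. Coefficients of the tree

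For a column of targets $F$, let $c(F)$ be the series of coefficients, so that $P_lr_l=\sum_{|w|=l}c(F)_wW_w\phi$. Let $c^+(F)$ be the corresponding series when the fit at the root is skipped, so $c^+(F)_\emptyset=0$. Put

$$G=\langle\phi,\phi\rangle,\quad\tilde\phi=G^{-1}\phi,\quad B(F)_w=\langle F,W_w\tilde\phi\rangle,\quad g=B(\phi),\quad\Lambda=\Lambda(\phi)=\langle\pi,\tilde\phi\rangle.$$

For $|u|\leqslant|w|$, the matrix $\langle W_u\phi,W_w\tilde\phi\rangle$ equals $g_v$ if $w=uv$ and vanishes otherwise. Also $g_\emptyset=I$. The normal equations therefore read

$$c(F)\,g=B(F),\qquad c^+(F)\,g=B(F)-B(F)_\emptyset.\tag{2}$$

Define a series $A$ on level one by $W_i^*\pi=A_i\pi$. Then $A*\pi=\pi$ and $B(\pi)=(I-A)^{-1}\Lambda$. Attach two series $a,e$ to $F$ by

$$(Q_l-Q_{l-1})F=\sum_{|w|=l}a_wW_w\pi,\qquad e_w=\langle F-Q_{|w|}F,\,W_w\tilde\phi\rangle.$$

Splitting $F$ into $Q_{|w|}F$ and the remainder gives $B(F)=aB(\pi)+e$.

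Now let $K$ be any $m\times n$ series supported on level one, and put

$$\kappa=K*\pi,\qquad Y=(I-A+\Lambda K)^{-1}\Lambda,\qquad p=I-KY.$$

**Lemma 3.1.** *With $\xi=c^+(\phi-\kappa)$, the following identities of formal series hold:*

$$B(F)\,p=aY+ep,\qquad(I-\xi)\,g\,p=I,\qquad c(F)=(aY+ep)(I-\xi).$$

*Proof.* We have $(I-A)Y=\Lambda p$, that is, $B(\pi)p=Y$. This gives the first identity. Since $B(\kappa)-B(\kappa)_\emptyset=KB(\pi)$, equation (2) gives $\xi g=g-I-KB(\pi)$. Hence $(I-\xi)gp=p+KY=I$. It follows that $g^{-1}=p(I-\xi)$, and (2) yields the last identity. ∎

The last formula separates three effects. The decay of $a$ and $e$ is that of piecewise polynomial approximation. The decay of $Y$ and $p$ depends only on $K$ and the moments $\Lambda$. All other dependence on $\phi$ that could slow the decay lies in $\xi$, and we shall arrange that $\xi$ has finite support.

### 3.3. The orthogonality defect

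For a summable series $\xi$ with $\xi_\emptyset=0$, put $(D_\phi\xi)_\emptyset=0$ and

$$(D_\phi\xi)_w=\Big\langle\sum_{v\neq\emptyset}\xi_{wv}W_v\phi,\ \phi\Big\rangle\quad(w\neq\emptyset).$$

If $c^+(\xi*\phi)$ agrees with $\xi$ on the levels before $|w|$, then its entry at $w$ is $\xi_w+(D_\phi\xi)_wG^{-1}$. By induction on the level,

$$\xi=c^+(\xi*\phi)\iff D_\phi\xi=0.\tag{3}$$

The Cauchy–Schwarz inequality gives

$$|D_\phi\xi|_l\leqslant\|\phi\|^2\sum_{j>l}|\xi|_j,\tag{4}$$

and the analogous bound holds when the two occurrences of $\phi$ are different columns.

Let $y,\gamma$ be summable and vanish at the root. For $w\neq\emptyset$ we have

$$\big(D_\phi(y\gamma)\big)_w=(y\,D_\phi\gamma)_w+\sum_vy_{wv}\langle\gamma*\phi,\,W_v^*\phi\rangle,\tag{5}$$

where the sum includes $v=\emptyset$. To see this, expand $y\gamma$ into terms $y_u\gamma_{u'}$. Those with $|u|<|w|$ give the first summand, and those with $u=wv$ give the second.

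For a given $\omega>1$, let $\mathcal A$ be the Banach space of $m\times m$ series with $\xi_\emptyset=0$ and $\|\xi\|_\omega<\infty$. Let $\mathcal A_N$ be its subspace supported on the levels $1,\dots,N$, with $\mathcal A_N=0$ for $N\leqslant0$. By (4), $D_\phi$ is bounded on $\mathcal A$. It maps $\mathcal A_N$ into $\mathcal A_{N-1}$.

## 4. Construction of the basis functions

### 4.1. Choice of the moments

**Lemma 4.1.** *If $m\geqslant\mu(k)$ and $\vartheta>0$, there are a linearly independent column $\phi\in H^m$ and a series $K$ on level one with $\operatorname{spr}(A-\Lambda(\phi)K)<\vartheta$.*

*Proof.* Let $\pi$ list the monomials $x^\alpha$, and write $\pi(Mx+t)=U(t)\pi(x)$. Then $A_i=b^{-1/2}U(t_i)$. With $\Delta=\operatorname{diag}(\varepsilon^{|\alpha|})$ we have $\Delta U(t)\Delta^{-1}=U(\varepsilon t)$.

Since $m\geqslant\mu(k)$, pole placement gives $\Lambda'$ and $K'$ such that $U(0)-\Lambda'K'$ is nilpotent. Put $\Lambda=\Delta^{-1}\Lambda'$ and $K_i=b^{-1/2}K'\Delta$. Then

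$$\Delta(A_i-\Lambda K_i)\Delta^{-1}=b^{-1/2}\big(U(\varepsilon t_i)-\Lambda'K'\big).$$

Every product of $n$ of these matrices tends to zero with $\varepsilon$. Since $\operatorname{spr}$ is invariant under conjugation, $\operatorname{spr}(A-\Lambda K)<\vartheta$ for small $\varepsilon$.

Choose $\tilde\phi$ with $\langle\pi,\tilde\phi\rangle=\Lambda$. By adding functions orthogonal to $\Pi$, we can make its entries independent. Let $\phi$ be the dual basis of their span. ∎

### 4.2. A starting basis

The first lemma is a finite-dimensional variant of the convergence results in [10, 11].

**Lemma 4.2.** *Suppose $V\subset\Pi_j$ and $\int\phi\neq0$. For $f\in\Pi_j$, the residuals tend to zero geometrically, whether or not the root is skipped.*

*Proof.* The limit $E(f)=\lim_L\|r_L\|^2$ is a quadratic form on $\Pi_j$. Let $\sigma$ be its maximum on the unit sphere, and suppose $\sigma>0$. We have

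$$E(f)=\sum_iE\big(W_i^*(f-P_0f)\big)\leqslant\sigma\|f-P_0f\|^2.$$

If $E(f)=\sigma\|f\|^2$, it follows that $f\perp V$ and that every $W_i^*f$ satisfies the same equality. So there is $f\neq0$ with $f\circ\tau_w\perp V$ for all $w$.

Take cells shrinking to a point at which a polynomial piece of $f$ does not vanish. Then $f\circ\tau_w$ tends to a nonzero constant. This contradicts $\int\phi\neq0$, so $E=0$.

As $\Pi_j$ is finite-dimensional, there is $J$ with $\|r_J\|\leqslant\|f\|/2$ for all $f\in\Pi_j$. This estimate can be iterated, because $W_w^*r_J\in\Pi_j$. If the root is skipped, apply it to each $W_i^*f$. ∎

**Lemma 4.3.** *The columns $\phi$ with the following properties are dense in $H^m$.*

1. *The entries are independent and lie in some $\Pi_l$, and $\int\phi\neq0$.*
2. *For every $\omega>1$, the operator $D_\phi$ has a bounded right inverse $R$ on $\mathcal A$ such that $R\mathcal A_{N-1}\subset\mathcal A_N$ for all $N$.*

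*Proof.* Fix $j$ with $b^j>m$. It suffices to prove density in $(\Pi_{j+1})^m$. For an integer $J$ chosen below, consider three conditions on $\phi\in(\Pi_{j+1})^m$:

- (a) $\int\phi\neq0$, and the entries of $\phi$ are independent modulo $\Pi_j$;
- (b) $\gamma\mapsto\langle\gamma*\phi,\phi\rangle$ maps $\mathcal A_1$ onto $\mathbb R^{m\times m}$;
- (c) $\gamma\mapsto\big(D_\phi\gamma,\ Q_{j+1}(\gamma*\phi)\big)$ maps $\mathcal A_J$ onto $\mathcal A_{J-1}\times(\Pi_{j+1})^m$.

Each condition fails on an algebraic set. So each holds on an open dense set as soon as it holds for one $\phi$. For (a) an example exists by dimension count.

Whenever (b) holds, choose $\gamma'\in\mathcal A_1$ with $\langle\gamma'*\phi,\phi\rangle=I$, and put $Zy=y-D_\phi(y\gamma')$. Since $D_\phi\gamma'=0$, formula (5) shows that

$$Z\mathcal A_N\subset\mathcal A_{N-1}.\tag{6}$$

Thus $I-Z$ is invertible on $\mathcal A_{J-1}$, and $D_\phi$ maps $\mathcal A_J$ onto $\mathcal A_{J-1}$.

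To find an example for (b) and (c), take $l$ with $b^l\leqslant m<b^{l+1}$. Let $V$ be an $m$-dimensional space between the step functions of level $l$ and those of level $l+1$, with basis $\phi$. The spaces $V\subset V_1\subset V_2\subset\cdots$ are nested, and their union is dense. The first inclusion gives (b). Choose $J$ with $Q_{j+1}V_J=\Pi_{j+1}$. By nestedness, every $F\in(V_J)^m$ satisfies $c^+(F)\in\mathcal A_J$ and $c^+(F)*\phi=F$. By (3), $D_\phi c^+(F)=0$. So the first component in (c) is onto, and the second is onto on the kernel of the first. This proves (c) for the example.

Now let $\phi$ satisfy (a), (b) and (c). By (a), there is $\zeta\in(\Pi_{j+1})^m$ with $\zeta\perp\Pi_j$ and $\langle\zeta,\phi\rangle=I$. By (c), there is $\gamma\in\mathcal A_J$ with $D_\phi\gamma=0$ and $Q_{j+1}(\gamma*\phi)=\zeta$. For $v\neq\emptyset$ the entries of $W_v^*\phi$ lie in $\Pi_j$, so (5) gives $D_\phi(y\gamma)=y$. Put

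$$Ry=\sum_{i=0}^{J-1}(Z^iy)\gamma'+(Z^Jy)\gamma.$$

Then $D_\phi R=\sum_{i<J}(Z^i-Z^{i+1})+Z^J=I$, and (6) gives $R\mathcal A_{N-1}\subset\mathcal A_N$. ∎

### 4.3. Finite termination

**Proposition 4.1.** *Let $\phi^0$ have the properties in Lemma 4.3, and let $\operatorname{spr}(A-\Lambda(\phi^0)K)<1$. Then there are columns $\phi$ arbitrarily close to $\phi^0$, each with a finitely supported $\xi$ vanishing at the root, such that*

$$\phi=\kappa+\xi*\phi,\qquad D_\phi\xi=0.\tag{7}$$

*Proof.* We first solve (7) at $\phi^0$ with an infinite series. We then truncate that series and repair the error without enlarging its support.

*Step 1: the infinite solution.* Using the tree of $\phi^0$, put $\xi^0=c^+(\phi^0-\kappa)$ and $\beta=c^+(\phi^0)$. Write $D=D_{\phi^0}$. By Lemma 4.2 and (3), both series decay geometrically and

$$\xi^0*\phi^0=\phi^0-\kappa,\qquad\beta*\phi^0=\phi^0,\qquad D\xi^0=D\beta=0.$$

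For $F=\phi^0$ the series $a,e$ have finite support. By Lemma 3.1, $(I-\xi^0)^{-1}=gp=aY+ep$ also decays geometrically. Fix $\omega>1$ such that $\xi^0$, $\beta$ and $(I-\xi^0)^{-1}$ have finite $\omega$-norm.

For $\xi$ near $\xi^0$ in $\mathcal A$, define

$$\phi(\xi)=(I-\xi)^{-1}*\kappa,\qquad\Phi(\xi)=D_{\phi(\xi)}\xi.$$

By the Neumann series and (4), $\Phi$ is continuously differentiable with values in $\mathcal A$. It sends points of $\mathcal A_N$ into $\mathcal A_{N-1}$. Moreover $\phi(\xi^0)=\phi^0$ and $\Phi(\xi^0)=0$. It remains to find finitely supported zeros of $\Phi$ tending to $\xi^0$.

*Step 2: the derivative.* An increment $\delta$ of $\xi^0$ changes $\phi$, to first order, by $\dot\phi=(I-\xi^0)^{-1}*(\delta*\phi^0)$. Hence $\Phi'(\xi^0)=D+\Gamma$, where by (4)

$$|\Gamma\delta|_l\leqslant2\|\phi^0\|\,\|\dot\phi\|\sum_{j>l}|\xi^0|_j.$$

The numbers $\omega^l\sum_{j>l}|\xi^0|_j$ are summable. So $\Gamma$ is a norm limit of finite rank operators and is compact.

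With $G=\langle\phi^0,\phi^0\rangle$, put $R_\infty y=yG^{-1}(\beta-I)$. Formula (5) gives $D(y\beta)=yG+Dy$, and hence $DR_\infty=I$. Also $(R_\infty y)*\phi^0=0$, and hence $\Gamma R_\infty=0$. Thus $\Phi'(\xi^0)R_\infty=I$.

Let $\mathsf T_N$ be truncation after level $N$, and let $R$ be the operator from Lemma 4.3. The operators

$$R_N=R-\mathsf T_NR_\infty\Gamma R$$

are uniformly bounded and map $\mathcal A_{N-1}$ into $\mathcal A_N$. They satisfy

$$\Phi'(\xi^0)R_N=I+\Phi'(\xi^0)(I-\mathsf T_N)R_\infty\Gamma R.$$

Since $\mathsf T_N\to I$ strongly and $\Gamma$ is compact, the last term tends to zero in operator norm.

*Step 3: the correction.* For small $y\in\mathcal A_{N-1}$, put

$$\Psi_N(y)=y-\Phi(\mathsf T_N\xi^0+R_Ny)\in\mathcal A_{N-1}.$$

By Step 2 and the continuity of $\Phi'$, there is $\varepsilon>0$ such that $\|\Psi_N'\|\leqslant1/2$ on the ball $\|y\|_\omega\leqslant\varepsilon$ for all large $N$. Also $\Psi_N(0)\to0$. For large $N$, the contraction principle gives a fixed point $y_N$ with $\|y_N\|_\omega\leqslant2\|\Psi_N(0)\|_\omega$. The series $\mathsf T_N\xi^0+R_Ny_N\in\mathcal A_N$ are the required zeros. ∎

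## 5. Theory

### 5.1. Error estimates for least squares trees

**Theorem 5.1.** *Let $0<s\leqslant k$. Suppose $\bar\phi\in H^m$ has independent entries and $\operatorname{spr}(A-\Lambda(\bar\phi)K)<\rho^s$ for some $K$. Then every neighbourhood of $\bar\phi$ contains a column $\phi$ whose stationary SRT satisfies*

$$\|r_L\|\leqslant Ch_L^s\|f\|_{W_2^k(\mathbb R^d)},$$

*with $C$ independent of $f$ and $L$.*

*Proof.* The hypothesis is an open condition on $\bar\phi$. By Lemma 4.3 and Proposition 4.1, there is a nearby $\phi$ satisfying both the hypothesis and (7). By (3), the finitely supported series $\xi$ in (7) equals $c^+(\phi-\kappa)$. Lemma 3.1 gives

$$c(f)=(aY+ep)(I-\xi).$$

For some $\vartheta<\rho^s$ we have $|Y|_l+|p|_l\leqslant C\vartheta^l$. By (1), $|a|_l+|e|_l\leqslant Ch_l^k\|f\|_{W_2^k}$. Therefore $|c(f)|_l\leqslant Ch_l^s\|f\|_{W_2^k}$.

We must still show that the expansion converges to $f$. Since $A*\pi=\pi$, we have $(I-A+\Lambda K)*\pi=\Lambda\kappa$. Hence $Y*\kappa=\pi$ and $p*\kappa=\kappa-K*\pi=0$. As $(I-\xi)*\phi=\kappa$, we obtain

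$$c(f)*\phi=(aY+ep)*\kappa=a*\pi=f.$$

So $\|r_L\|\leqslant\|\phi\|\sum_{l\geqslant L}|c(f)|_l$, and the estimate follows. ∎

### 5.2. The least number of functions per node

Call $f$ *$s$-expandable* if there are $v_l\in V_l$ with $\|f-\sum_{l<L}v_l\|=O(h_L^s)$. The $v_l$ may depend on $f$ in any way, including nonlinearly and nonlocally.

**Theorem 5.2.** *Let $V\subset H$ have dimension $m<\mu(k)$, and let $s>k-1$. Each of the following sets contains a function that is not $s$-expandable:*

1. *the polynomial space $\Pi$;*
2. *the translates of any given Gaussian;*
3. *$C_c^\infty((0,1)^d)$, in the case of the dyadic partition of $[0,1]^d$.*

*Proof.* We complexify all spaces and assume $s\leqslant k$. Choose positive weights $\theta_i$ with sum $1$, so close to $1/b$ that

$$\sigma\rho^s<\rho^{k-1},\qquad\text{where }\sigma=\Big(b\sum_i\theta_i^2\Big)^{1/2}\geqslant1.$$

The operator $S=\sum_i\theta_iS_i$ has norm at most $\sigma$ on $H$, and $S^lV_l\subset V$. On $\Pi$ it acts as $q\mapsto q\circ M$ up to terms of lower degree. Eigenvalues belonging to different degrees have different moduli, so $S$ is diagonalizable on $\Pi$ with the same multiplicities. Hence there are independent $q_0,\dots,q_m\in\Pi$ with $Sq_j=\lambda q_j$ for one $\lambda$, where $|\lambda|\geqslant\rho^{k-1}$.

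Suppose there are $s$-expandable functions $f_0,\dots,f_m$ with

$$\|S^L(f_j-q_j)\|=O(\rho^{kL}).\tag{8}$$

Let $v_{j,l}$ be the terms of their expansions, and put

$$u_j(z)=\sum_Lz^LS^L\Big(f_j-\sum_{l<L}v_{j,l}\Big),\qquad v_j(z)=\sum_Lz^LS^Lv_{j,L}.$$

These functions are holomorphic in the disc $|z|<(\sigma\rho^s)^{-1}$, which contains $1/\lambda$. They satisfy

$$(I-zS)u_j(z)=f_j-zSv_j(z).$$

The $m+1$ functions $v_j$ take values in $V$, so they are dependent over the field of meromorphic functions. Clearing denominators and dividing by a power of $z-1/\lambda$, we obtain holomorphic scalar functions $\alpha_j$, not all zero at $1/\lambda$, with $\sum_j\alpha_jv_j=0$. For small $z$,

$$\sum_j\alpha_j(z)u_j(z)=\frac{\sum_j\alpha_j(z)q_j}{1-\lambda z}+\sum_j\alpha_j(z)\sum_Lz^LS^L(f_j-q_j).$$

The left side and the last term are holomorphic in the whole disc, while the fraction has a pole at $1/\lambda$. This is a contradiction. Taking $f_j=q_j$ proves part 1.

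Expandable functions form a linear space. For parts 2 and 3 it therefore suffices to satisfy (8) within the span of the given set. Let $\nu$ be the self-similar probability measure on $\Omega$ with weights $\theta_i$, so that $\int Sf\,d\nu=\int f\,d\nu$.

Suppose $f$ is smooth and $\int\partial^\alpha f\,d\nu=0$ for all $|\alpha|<k$. Every $S^Lf$ has the same property. On a ball mapped into itself by all $\tau_i$, the derivatives of $S^Lf$ of order $k$ are $O(\rho^{kL})$. The lower derivatives have $\nu$-mean zero, so by downward induction they are $O(\rho^{kL})$ too. Thus (8) holds if $f_j$ and $q_j$ agree under the functionals $f\mapsto\int\partial^\alpha f\,d\nu$, $|\alpha|<k$. We need only show that these functionals are independent on the given set. Equivalently, $q(\partial)\nu$ must not annihilate that set for any polynomial $q\neq0$.

If $q(\partial)\nu$ annihilates all translates of a Gaussian, then $q(\mathrm iy)\hat\nu(y)=0$ for all $y$. Since $\hat\nu(0)=1$, this forces $q=0$. Part 2 follows.

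For part 3, let $\tau_1(x)=x/2$ and take $\theta_1$ strictly larger than the other weights. Magnify $\theta_1^{-l}\nu$ by the factor $2^l$ about the centre of the cube. The $2^d$ cells of level $l$ meeting at the centre have masses that are fixed multiples of $\theta_1^l,\dots,\theta_b^l$, and the first of them lies in the positive orthant. By self-similarity, the magnified measures converge vaguely to a nonzero measure $\nu_\infty$ of polynomial growth, supported in $[0,\infty)^d$.

If $q(\partial)\nu=0$ in the open cube, then $q^*(\partial)\nu_\infty=0$, where $q^*$ is the leading homogeneous part of $q$. Taking Laplace transforms gives $q^*(y)\int e^{-y\cdot x}d\nu_\infty(x)=0$ for $y\in(0,\infty)^d$. The integral is positive, so $q=0$. ∎

Part 2 shows that the obstruction occurs in the Gaussian native spaces used in [1]. Part 3 shows that it is not caused by the boundary values of the target.

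Combining Lemma 4.1, with $\vartheta=\rho^k$, and Theorems 5.1 and 5.2 gives the main result.

**Theorem 5.3.** *Let $s>0$ and $k=\lceil s\rceil$. A stationary SRT of order $s$ with $m$ functions per node exists if and only if $m\geqslant\mu(k)$. In that case it can be chosen so that*

$$\|r_L\|\leqslant Ch_L^k\|f\|_{W_2^k(\mathbb R^d)}\qquad\text{for all }f\in W_2^k(\mathbb R^d)\text{ and }L\geqslant0.$$

**Remark 5.1.** The same averaging recovers the classical count for a fit on the leaves. With equal weights, $Sq=\lambda q$ implies $|\lambda|^L\operatorname{dist}(q,V)\leqslant\operatorname{dist}(q,V_L)$. So an order greater than $k-1$ forces $\Pi\subset V$, and $m\geqslant\binom{k+d-1}{d}$.

### 5.3. Error estimates for Gaussian trees

We now keep Gaussian basis functions and change the local fit. Let $X\subset\Omega$ be a set of $n$ points unisolvent for $\Pi$. A *sampling rule* is a linear map $P$ into $V$ such that $Pr$ depends only on $r|_X$. The residuals, rescaled to $\Omega$, are given by $r_\emptyset=f$ and $r_{wi}=S_i(r_w-Pr_w)$.

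**Theorem 5.4.** *Let $m=\mu(k)$ and $0<s<k$. There are $m$ Gaussians with a common shape parameter, and a sampling rule into their span, such that*

$$\max_{|w|=L}\ \sup_\Omega|r_w|=O(h_L^s)\qquad\text{for all }f\in C^k(\mathbb R^d).$$

*Proof.* Let $\mathcal H$ be the space of bounded holomorphic functions on the unit ball of $\mathbb C^d$ that are real at real points, with the supremum norm. Let $Tu=u\circ M$, and let $J_0u\in\Pi$ be the Taylor polynomial of $u$ at $0$.

The partial derivatives of a Gaussian are linearly independent. So the Taylor polynomials of the functions $e^{-|y-z|^2}$, $z\in\mathbb R^d$, span $\Pi$. Put $\psi_j(y)=e^{-|y-z_j|^2}$ for $1\leqslant j\leqslant m$, extended holomorphically. Each eigenspace of $T|_\Pi$ has dimension at most $m$. Hence the spectral projections of the $J_0\psi_j$ span it for all $(z_1,\dots,z_m)$ outside a proper analytic set. Fix centres that work for all eigenspaces. Then the $TJ_0\psi_j$ generate $\Pi$ under $T$.

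Pole placement gives a linear map $\ell:\Pi\to\operatorname{span}\{\psi_j\}$ such that $T(I-J_0\ell)$ is nilpotent on $\Pi$. Put $\mathcal U=T(I-\ell J_0)$. Since $J_0T=TJ_0$, the operator $\mathcal U^n$ maps $\mathcal H$ into $\ker J_0$. On that invariant subspace $\mathcal U=T$, which has norm at most $\rho^k$ by the Schwarz lemma. So $\|\mathcal U^N\|<\rho^{sN}$ for some $N$.

Let $J_\varepsilon u\in\Pi$ interpolate $u$ on $\varepsilon X$, and let $T_i^\varepsilon u(y)=u(My+\varepsilon t_i)$. Since $u-J_0u=O(\varepsilon^k\|u\|)$ on $\varepsilon X$, we have $J_\varepsilon\to J_0$ in operator norm. Cauchy's estimates give $T_i^\varepsilon\to T$ in operator norm. Fix $\varepsilon$ so small that every product of $N$ of the operators

$$\mathcal U_i=T_i^\varepsilon(I-\ell J_\varepsilon)$$

has norm less than $\rho^{sN}$. Products of length $l$ then have norm at most $C\vartheta^l$, for some $\vartheta<\rho^s$.

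Define $Pr=\big(\ell J_\varepsilon[r(\cdot/\varepsilon)]\big)(\varepsilon\,\cdot)$. This is a sampling rule into the span of the Gaussians $e^{-\varepsilon^2|x-z_j/\varepsilon|^2}$.

Let $d_w$ be $f\circ\tau_w$ minus its Taylor polynomial in $\Pi$ at $0$, so that $\sup_\Omega|d_w|=O(h_{|w|}^k)$. By induction, $r_w=d_w+u_w(\varepsilon\,\cdot)$ with $u_w\in\mathcal H$ and

$$(u_{wi}-\mathcal U_iu_w)(\varepsilon\,\cdot)=(S_id_w-d_{wi})-S_iPd_w.$$

The first term on the right lies in $\Pi$, and the second in a fixed finite-dimensional space of entire functions. Both are $O(h_{|w|}^k)$. By equivalence of norms, $\|u_{wi}-\mathcal U_iu_w\|_{\mathcal H}=O(h_{|w|}^k)$. Summing along a path gives $\|u_w\|_{\mathcal H}=O(h_{|w|}^s)$. ∎

By Theorem 5.2, for a non-integer order $s$ the number $\mu(\lceil s\rceil)$ of Gaussians cannot be reduced.

## 6. Examples

### 6.1. Cubes, bisection and a rotating tile

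For dyadic cubes, $M=I/2$ and $\mu(k)$ is the number of monomials of degree $k-1$.

The closest analogue of the equal binary splitting in [1] halves the longest side of the box $\prod_{j=1}^d[0,2^{-(j-1)/d}]$. Here $Mx=2^{-1/d}(x_d,x_1,\dots,x_{d-1})$. Each cyclic orbit of monomials of degree $j$ contributes every eigenvalue at most once, and the eigenvalue $\rho^j$ exactly once. So $\mu(k)$ is the largest number of orbits in a single degree below $k$. In particular, one function per node gives order two in every dimension.

Finally, take $\tau(z)=(z+t)/(2+\mathrm i)$ in $\mathbb C$, with $t\in\{0,\pm1,\pm\mathrm i\}$. These digits form a complete residue system modulo $2+\mathrm i$, so the attractor has positive measure [18]. The ratio of the two eigenvalues of $M$ is $(3\pm4\mathrm i)/5$, which is not a root of unity. Hence all the products $\lambda_1^{\alpha_1}\lambda_2^{\alpha_2}$ are distinct.

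The table lists the least number of functions per cell for order $k$.

| Partition | Fit on the leaves | Residual tree |
|---|---|---|
| Dyadic interval | $k$ | $1$ |
| Quadtree | $k(k+1)/2$ | $k$ |
| Bisection, $d=2$ | $k(k+1)/2$ | $\lceil k/2\rceil$ |
| Rotating planar tile | $k(k+1)/2$ | $1$ |
| Bisection, $d=3$ | $k(k+1)(k+2)/6$ | $\lceil k(k+1)/6\rceil$ |
| Dyadic cube in $\mathbb R^d$ | $\binom{k+d-1}{d}$ | $\binom{k+d-2}{d-1}$ |

For bisection with $d\geqslant2$ we have $\mu(k)\geqslant k^{d-1}/d!$. A tree with $m$ functions per node therefore has order at most $(d!\,m)^{1/(d-1)}$. Since Theorem 5.2 allows arbitrary coefficients, this also covers Gaussian centres selected adaptively from a fixed rescaled pattern of $m$ candidates. Such trees cannot converge exponentially on a whole Gaussian native space.

### 6.2. One function on an interval

The following example explains why familiar generators do not show high order. Let $\Omega=[-1,1]$, $\tau_\pm(x)=(x\pm1)/2$ and $m=1$. If $\int\phi=0$, the tree never changes a constant target. Otherwise put

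$$\eta=\frac{\int x\phi}{\int\phi},\qquad s^*=1+\tfrac12\log_2(1+\eta^2).$$

**Proposition 6.1.** *The stationary SRT of $\phi$ has order at most $s^*$. For every $0<s<\min(s^*,2)$, there are functions arbitrarily close to $\phi$ whose trees have order $s$.*

*Proof.* The function $f=x-\eta$ is orthogonal to $\phi$, and $S_\pm f=f/2+n_\pm$ with $n_\pm=(\pm1-\eta)/2$. Put

$$S=\tfrac{1+\eta}2S_++\tfrac{1-\eta}2S_-.$$

Then $Sf=f/2$ and $\|S\|\leqslant(1+\eta^2)^{1/2}$. From $S^{L+1}r_{L+1}=S(I-P_0)S^Lr_L$ we obtain $S^Lr_L=2^{-L}f$. Hence $\|r_L\|\geqslant2^{-s^*L}\|f\|$.

For the second claim take $k=2$ and $\pi=(1,f)^{\mathrm T}$. Then $\Lambda$ is a nonzero multiple of $(1,0)^{\mathrm T}$, so $K$ can change the first rows of $A_\pm$ freely. For any real $t$ we can arrange

$$\sqrt2\,(A_\pm-\Lambda K_\pm)=\begin{pmatrix}t\\1\end{pmatrix}\begin{pmatrix}n_\pm&\frac12\end{pmatrix}.$$

Multiplying these rank one matrices gives

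$$\operatorname{spr}(A-\Lambda K)^2=\tfrac12\sum_\pm\big(tn_\pm+\tfrac12\big)^2=\tfrac14\big((1-t\eta)^2+t^2\big).$$

At $t=\eta/(1+\eta^2)$ this equals $2^{-2s^*}$, and Theorem 5.1 applies. ∎

Thus an even generator, such as a centred Gaussian, has order at most $1$. A nonnegative generator has $|\eta|<1$ and order less than $3/2$. A generator of order $k$ must have $|\eta|\geqslant(4^{k-1}-1)^{1/2}$, so for $k\geqslant2$ its centroid lies outside its own cell.

## 7. Conclusions

A stationary residual tree needs exactly $\mu(k)$ functions per node for order $k$. This number counts repeated eigenvalues of the dilation and can be far smaller than the dimension of the polynomial space. Plain least squares attains it, and no other choice of coefficients improves on it.

These are results about order, and we have not controlled the constants. The least squares generators solve the finite refinement equation (7), but we have proved only that they lie in $L_2$. Whether they can be chosen smooth is open. The Gaussian construction uses point values only, but its rule is not least squares and its centres may lie far outside the cell. Trees whose local spaces vary freely with the data, as in the full algorithm of [1], are not covered by the lower bound.
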